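# A POLYNOMIAL CONVERGENCE RADIUS AT GLOBAL MINIMIZERS OF RANDOMLY PERTURBED EIGENVALUE PROBLEMS, IN ALMOST ALL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(x)$ be a real symmetric $n\times n$ matrix depending on $x\in\Re^m$, and consider minimizing its largest eigenvalue. Overton and Womersley proved that a Newton method for this problem converges quadratically, from an unspecified neighborhood, if the optimal multiplicity is known and two nondegeneracy conditions hold. We show that a small random perturbation removes the need for these assumptions, and we bound the neighborhood from below. We assume only that the first two derivatives of $A$, and the Lipschitz constant of the second, are bounded by one. No convexity is required. Add to $A$ an affine function with Gaussian coefficients of size $\sigma$. With probability at least $1-\delta$, the global minimizer over the unit ball is unique and, if it is interior, the method finds its multiplicity and converges to it quadratically. The radius of convergence is inverse polynomial in $mn/(\sigma\delta)$, provided that $m+1$ is at distance at least $m^{1/4}$ from every triangular number. This holds for a set of $m$ of density one. For the remaining $m$ our bound is quasi-polynomial. The polynomial bound cannot be extended to all local minimizers.

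**Key words.** nonsmooth optimization, multiple eigenvalues, Newton's method, smoothed analysis

**AMS subject classifications.** 15A18, 60B20, 65K10, 90C26

## 1. Introduction.

Let $A$ map $\Re^m$ into the real symmetric matrices of order $n$, and suppose that $A$ has a Lipschitz second derivative. Write $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$ for the eigenvalues of $A(x)$. We are concerned with the problem

$$\min_x\ \phi(x),\qquad \phi(x)=\lambda_1(x). \tag{1.1}$$

In general $\phi$ is neither convex nor differentiable. The method of Overton [16] takes Newton steps for (1.1) under the constraint that $\lambda_1$ has a prescribed multiplicity $t$. Overton and Womersley [18, Theorem 7] analyzed it near a minimizer $x^*$ under three main assumptions: $t$ is the multiplicity at $x^*$, the linearized constraint has full row rank, and a reduced Hessian is positive definite. They proved that there exist $\epsilon$ and $C$ for which a step from $\widehat x$ to $\overline x$ satisfies

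$$\|\overline x-x^*\|\le C\|\widehat x-x^*\|^2\quad\text{whenever}\quad\|\widehat x-x^*\|\le\epsilon. \tag{1.2}$$

Related analyses were given by Shapiro and Fan [19], Oustry [15], and Noll and Apkarian [14]. Bareilles, Iutzeler and Malick [5] showed how to identify $t$ near the solution. Newton methods for nonlinear semidefinite programs under weaker regularity conditions appear in [4,10]. In these results the neighborhood depends on the conditioning of the solution, as do the explicit perturbation bounds of [13]. The nondegeneracy conditions are known to hold generically [1,8,19]. Genericity, however, does not prevent $\epsilon$ from being exponentially small in $m$.

Smoothed analysis, introduced by Spielman and Teng [20], asks what happens when an arbitrary problem is perturbed slightly at random. Polynomial bounds on the conditioning of solutions are known in this sense for linear programs [21] and matrix games [2]. Random and randomly perturbed semidefinite programs, which correspond to affine $A$, are studied in [7] and in the recent preprints [23,24]. We know of no polynomial bound for the nonconvex problem (1.1), and our purpose is to prove one.

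Let $B_0,\dots,B_m$ be independent random symmetric matrices, each with density proportional to $\exp(-\|B\|_F^2/2\sigma^2)$. Denote them collectively by $Z$, and put

$$A^Z(x)=A(x)+B_0+\sum_{k=1}^m x_kB_k . \tag{1.3}$$

Let $\phi^Z(x)$ be the largest eigenvalue of $A^Z(x)$. For $0<\sigma\le1$ and $0<\delta\le\frac12$, define

$$N=\frac{mn}{\sigma\delta},\qquad \Delta=\min_{1\le t\le n}\Big|m+1-\frac{t(t+1)}2\Big|,\qquad \kappa=\max\Big\{1,\frac{\log m}{\log(\Delta+2)}\Big\}. \tag{1.4}$$

Our main result, proved in Section 7, applies to every $A$ with normalized derivative bounds. With probability at least $1-\delta$, the global minimizer of $\phi^Z$ over the unit ball, if interior, satisfies both nondegeneracy conditions. Moreover, a fixed threshold finds $t$, and (1.2) holds with

$$C,\ 1/\epsilon\ \le\ N^{O(\kappa^2)} .$$

If $\Delta\ge m^{1/4}$, then $\kappa\le4$ and this is a polynomial of absolute degree. Only $O(m_0^{3/4})$ integers $m\le m_0$ violate this condition for some $n$.

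The difficulty is that $\phi^Z$ may have exponentially many local minimizers, some of them exponentially ill conditioned (see the Appendix). The perturbation that should regularize the global minimizer is also the one that selects it. We bound the effect of this selection by a polynomial raised to the number of directions in which the minimizer can move. Against it we set the codimension of each kind of degeneracy. Triangular numbers enter through the codimension of a multiple eigenvalue, found by von Neumann and Wigner [22].

## 2. Notation.

As in [18], $[A_x(x)h]$ and $[A_{xx}(x)hk]$ denote the first and second derivatives of $A$ applied to vectors $h,k$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the trace norm, $U\bullet V=\operatorname{tr}UV$, and $y_+=\max\{y,0\}$. The closed unit ball of $\Re^m$ is $\mathbb B$. We call $A$ *$L$-bounded* on a ball if, for all $x,y$ in that ball and all unit vectors $h,k$,

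$$\|[A_x(x)h]\|\le L,\quad \|[A_{xx}(x)hk]\|\le L,\quad \|[A_{xx}(x)hk]-[A_{xx}(y)hk]\|\le L\|x-y\|.$$

Suppose that $\lambda_1(x)$ has multiplicity $t$. Let $Q=[Q_1\ Q_2]$ be orthogonal, with $Q_1$ spanning the corresponding eigenspace, and set

$$\mathcal Ah=Q_1^T[A_x(x)h]Q_1,\quad \mathcal Bh=Q_2^T[A_x(x)h]Q_1,\quad D=Q_2^T\{\lambda_1(x)I-A(x)\}Q_2 .$$

The eigenvalues $0<\gamma_1\le\cdots\le\gamma_{n-t}$ of $D$ are the *gaps*, and we put $\gamma_0=0$. Let

$$\rho_t=\frac{t(t+1)}2-1,\qquad d=m-\rho_t .$$

Let $K$ be the $\rho_t\times m$ matrix that takes $h$ to the traceless part of $\mathcal Ah$, in orthonormal coordinates. Let $T$ have orthonormal columns spanning the null space of $K$. Empty blocks are omitted, empty determinants equal one, and the infimum of the empty set is $+\infty$.

At a local minimizer there is a *dual matrix* $U$ of order $t$ [17], with

$$U\succeq0,\qquad \operatorname{tr}U=1,\qquad \mathcal A^*U=0, \tag{2.1}$$

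where $\mathcal A^*$ is the adjoint of $\mathcal A$. It is unique if $K$ is onto. Define symmetric matrices $H$ and $W$ by

$$h^THh=U\bullet Q_1^T[A_{xx}(x)hh]Q_1,\qquad h^TWh=h^THh+2U\bullet(\mathcal Bh)^TD^{-1}\mathcal Bh .$$

Choose the bases so that $U=\operatorname{Diag}(u_l)$ and $D=\operatorname{Diag}(\gamma_i)$, and define $g_{il}\in\Re^m$ by $g_{il}^Th=(\mathcal Bh)_{il}$. Then

$$W=H+\sum_{i=1}^{n-t}\sum_{l=1}^t\frac{2u_l}{\gamma_i}\,g_{il}g_{il}^T. \tag{2.2}$$

We measure conditioning by three numbers, which do not depend on the bases:

$$\gamma=\min\{1,\inf_{i\ge1}\gamma_i\},\quad \beta=\min\Big\{1,\inf_{\operatorname{tr}V=0,\ \|V\|_1=1}\|\mathcal A^*V\|\Big\},\quad \mu=\min\Big\{1,\inf_{Kh=0,\ \|h\|=1}h^TWh\Big\}.$$

The two nondegeneracy conditions of [18] are $\beta>0$, which means that $K$ is onto, and $\mu>0$.

We need two elementary facts. First, if $\beta>0$, then for each symmetric $R$ of order $t$ there is a vector $h$ with

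$$\mathcal Ah-R\in\Re I,\qquad\|h\|\le\|R\|/\beta. \tag{2.3}$$

Indeed, the functional $\mathcal A^*V\mapsto V\bullet R$, defined for traceless $V$, has norm at most $\|R\|/\beta$. Take $h$ to represent it.

Second, if $K$ is onto and $\phi(x+h)\ge\phi(x)+\alpha\|h\|^2$ for small $h$, where $\alpha\ge0$, then

$$T^TWT\succeq2\alpha I. \tag{2.4}$$

To see this, partition $Q^TA(x+h)Q$ into blocks $A_{ij}$. Near $(h,\omega)=(0,\phi(x))$, the equation

$$A_{11}+A_{12}(\omega I-A_{22})^{-1}A_{21}-\omega I=0$$

implies $\omega=\phi(x+h)$. So $(0,\phi(x))$ locally minimizes $\omega-\alpha\|h\|^2$ subject to this equation. The constraint has a surjective derivative, its multiplier is $U$, and the Hessian of the Lagrangian is the form $h^T(W-2\alpha I)h$. Thus (2.4) is the usual second-order necessary condition.

## 3. The Iteration and Its Constants.

The following is Iteration 4 of [18], with the least squares dual estimate proposed there and with the multiplicity chosen by a threshold. Hats denote quantities formed at $\widehat x$.

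ITERATION 1. *Given a point $\widehat x$ and a tolerance $\theta$:*

1. *Compute $A(\widehat x)=\widehat Q\widehat\Lambda\widehat Q^T$, with the eigenvalues in decreasing order. Let $\widehat t$ be the number of indices $i$ with $\widehat\lambda_1-\widehat\lambda_i\le\theta$. Split $\widehat Q$ and $\widehat\Lambda$ after index $\widehat t$, and form $\widehat{\mathcal A}$ and $\widehat{\mathcal B}$.*
2. *Let $\widehat U$ minimize $(\operatorname{tr}V-1)^2+\|\widehat{\mathcal A}^*V\|^2$ over symmetric $V$.*
3. *Let $\widehat X(h)$ solve $\widehat X\widehat\Lambda_1-\widehat\Lambda_2\widehat X=\widehat{\mathcal B}h$, and define the symmetric matrix $\widehat W$ by*
$$h^T\widehat Wh=\widehat U\bullet\{\widehat Q_1^T[A_{xx}(\widehat x)hh]\widehat Q_1+\widehat X(h)^T\widehat{\mathcal B}h+(\widehat{\mathcal B}h)^T\widehat X(h)\}. \tag{3.1}$$
4. *Minimize $\omega+\frac12h^T\widehat Wh$ subject to $\widehat\Lambda_1+\widehat{\mathcal A}h=\omega I$. Set $\overline x=\widehat x+h$ and repeat from $\overline x$.*

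We first make the constants in (1.2) explicit. The eigenvalues below $\lambda_1$ need not be simple.

THEOREM 1. *There is an absolute constant $p_0$ with the following property. Let $x^*$ be a local minimizer of $\phi$ with multiplicity $t$ and with $\beta,\mu>0$. Let $A$ be $L$-bounded, $L\ge2$, on the unit ball about $x^*$. Put*

$$C=\frac{L^{p_0}}{\beta\mu\gamma^2},\qquad e=\|\widehat x-x^*\| .$$

*If $e\le1/C$ and $2Le\le\theta\le\gamma/2$, then $\widehat t=t$, the step is well defined, and $\|\overline x-x^*\|\le Ce^2$.*

*Proof.* In this proof $O(\cdot)$ hides only a fixed power of $L$. By taking $p_0$ large, we make each term $O(e/(\beta\mu\gamma^2))$ as small as needed. Corresponding eigenvalues at $\widehat x$ and $x^*$ differ by at most $Le<\gamma/4$, so $\widehat t=t$.

We begin with the eigenvectors. Change basis so that $\widehat Q=I$, and put

$$v=x^*-\widehat x,\qquad E=A(x^*)-A(\widehat x),\qquad \lambda=\phi(x^*).$$

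The matrices $G=\lambda I-\widehat\Lambda_2-E_{22}$ and $\widehat D=\widehat\lambda_1I-\widehat\Lambda_2$ differ by $O(e)$, and both are at least $\frac12\gamma I$. Let $X=G^{-1}E_{21}=O(e/\gamma)$. Since $\lambda I-A(x^*)$ has rank $n-t$, the Schur complement of $G$ in it vanishes. Hence

$$\lambda I-A(x^*)=\begin{bmatrix}-X^T\\ I\end{bmatrix}G\begin{bmatrix}-X& I\end{bmatrix}. \tag{3.2}$$

The leading block gives

$$\widehat\Lambda_1+\widehat{\mathcal A}v=\lambda I+R,\qquad R=O(e^2/\gamma). \tag{3.3}$$

By (3.2), we may use at $x^*$ the bases

$$Q_1=\begin{bmatrix}I\\X\end{bmatrix}(I+X^TX)^{-1/2},\qquad Q_2=\begin{bmatrix}-X^T\\I\end{bmatrix}(I+XX^T)^{-1/2}.$$

Then $D=(I+XX^T)^{1/2}G(I+XX^T)^{1/2}$, so $D^{-1}=\widehat D^{-1}+O(e/\gamma^2)$. Also, $\widehat D\widehat X(h)=\widehat{\mathcal B}h+\widehat X(h)(\widehat\lambda_1I-\widehat\Lambda_1)$. It follows that, for unit $h$,

$$\widehat{\mathcal A}h=\mathcal Ah+O(e/\gamma),\quad \widehat{\mathcal B}h=\mathcal Bh+O(e/\gamma),\quad \widehat X(h)=\widehat D^{-1}\widehat{\mathcal B}h+O(e/\gamma^2). \tag{3.4}$$

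Next consider the dual estimate. By (3.4), $\|\widehat{\mathcal A}^*V\|\ge\frac12\beta\|V\|_1$ for traceless $V$. Thus $\widehat U$ is unique, and (2.3) holds for $\widehat{\mathcal A}$ with $\beta/2$ in place of $\beta$. The least squares residual of $U$ has norm $O(e/\gamma)$, and therefore so does that of $\widehat U$. Taking $V=\widehat U-(\operatorname{tr}\widehat U)U$ gives $\|\widehat U-U\|_1=O(e/(\beta\gamma))$. Consequently

$$\widehat W-W=O(e/(\beta\gamma^2)),\qquad W,\ \widehat W=O(1/\gamma). \tag{3.5}$$

By (2.3) and (3.4), a unit vector in the null space of $\widehat K$ is within $O(e/(\beta\gamma))$ of the null space of $K$. So (3.5) shows that $\widehat W\succeq\frac12\mu I$ on the null space of $\widehat K$. Step 4 therefore has a unique solution $\overline h$. On its feasible set $\omega=U\bullet(\widehat\Lambda_1+\widehat{\mathcal A}h)$, and hence

$$U\bullet\widehat{\mathcal A}k+k^T\widehat W\overline h=0\quad\text{whenever }\widehat Kk=0. \tag{3.6}$$

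Now expand the identity $U\bullet Q_1^T[A_x(x^*)k]Q_1=0$ about $\widehat x$, using $X=\widehat D^{-1}\widehat{\mathcal B}v+O(e^2/\gamma^2)$. This gives

$$U\bullet\{\widehat{\mathcal A}k+[A_{xx}(\widehat x)vk]_{11}+2(\widehat{\mathcal B}k)^T\widehat D^{-1}\widehat{\mathcal B}v\}=O(e^2/\gamma^2)\|k\| .$$

By (3.1), (3.4) and the bound on $\widehat U-U$, we obtain

$$U\bullet\widehat{\mathcal A}k+k^T\widehat Wv=O(e^2/(\beta\gamma^2))\|k\|. \tag{3.7}$$

Choose $w=O(e^2/(\beta\gamma))$ with $\widehat{\mathcal A}w-R\in\Re I$. By (3.3), the vector $k=\overline h-v+w$ satisfies $\widehat Kk=0$. Subtracting (3.7) from (3.6), and using (3.5), we find

$$\tfrac12\mu\|k\|^2\le k^T\widehat Wk=O(e^2/(\beta\gamma^2))\|k\| .$$

Since $\overline x-x^*=k-w$, the result follows. □

It remains to bound $\beta$, $\mu$ and $\gamma$ for the perturbed problem. Section 4 expresses probabilities as integrals over a manifold of stationary points. Sections 5, 6 and 7 then treat $\mu$, $\beta$ and $\gamma$, in that order.

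## 4. The Matrix Exponential Parameterization.

From now on, $A$ is 1-bounded on the ball $\|x\|\le2$, and the quantities of Section 2 refer to $A^Z$. The symbol $\Pi$ stands for a power of $N$ with an absolute exponent, which may change from one occurrence to the next.

Write $B_k=c_kI+F_k$ for $k\ge1$, with $F_k$ traceless, and put $[Fx]=\sum x_kF_k$. The $c_k$ are normal with variance $\sigma^2/n$, and they are independent of each other and of $B_0$ and $F$. Using orthonormal coordinates for $B_0$ and $F$, we regard $Z=(c,B_0,F)$ as a point of $\Re^M$, where $M=(m+1)n(n+1)/2$. Its density $p$ satisfies

$$|\log p(Z)-\log p(Z')|\le\Pi\,(\|Z\|+\|Z'\|)\,\|Z-Z'\|. \tag{4.1}$$

Let $\mathcal M_t$ be the manifold of points $\xi=(F,x,\omega,Y,S)$ such that $\|x\|<1$, $\omega\in\Re$, and

$$Y=Q_1UQ_1^T,\quad S=Q_2DQ_2^T,\qquad U\succ0,\quad\operatorname{tr}U=1,\quad D\succ0,$$

for some orthogonal $[Q_1\ Q_2]$ in which $Q_1$ has $t$ columns. Its dimension is $M$. Let $d\xi$ be Lebesgue measure in $(F,x,\omega,U,D)$, integrated against an orthogonally invariant measure for the range of $Q_1$. Define $\Psi(\xi)=(c,B_0,F)$ by

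$$c_k=-Y\bullet\Big\{\frac{\partial A(x)}{\partial x_k}+F_k\Big\},\qquad B_0=\omega I-S-A(x)-[Fx]. \tag{4.2}$$

For $Z=\Psi(\xi)$, the point $x$ has multiplicity $t$ and satisfies (2.1) with dual matrix $U$. So $K$, $W$ and the gaps are functions of $\xi$. We fix a Borel choice, depending only on $(Y,S)$, of bases that diagonalize $U$ and $D$. Because the perturbation is affine, $\|H\|\le1$.

We also use the map

$$\Psi^+(\xi)=(c-2x,\ B_0,\ F),$$

which plays the same role for the convex function $\phi^Z(x)+\|x\|^2$. Finally, let $\mathcal G_t\subset\mathcal M_t$ be the set where $K$ is onto and $x$ is the unique minimizer of $\phi^{\Psi(\xi)}$ over $\mathbb B$.

THEOREM 2.

1. *With a suitable normalization of $d\xi$, the absolute Jacobian of $\Psi$ is*
$$J=(\det D)^t\left|\det\begin{bmatrix}W&K^T\\-K&0\end{bmatrix}\right|=(\det D)^t\det(KK^T)\,|\det T^TWT| . \tag{4.3}$$
*The absolute Jacobian $J^+$ of $\Psi^+$ is obtained by replacing $W$ with $W+2I\succeq I$.*
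2. *Almost surely, every local minimizer $x$ of $\phi^Z$ with $\|x\|<1$ comes from a point $\xi$ of some $\mathcal M_t$ with $\Psi(\xi)=Z$ and $J(\xi)\ne0$.*
3. *$\Psi$ is one-to-one on $\mathcal G_t$, and $\Psi^+$ is one-to-one on the part of $\mathcal M_t$ where $J^+\ne0$.*

*Proof.*

1. Following [11,18], we replace $Q$ by $Q\exp\left[\begin{smallmatrix}0&-X^T\\X&0\end{smallmatrix}\right]$ and use $(F,x,\omega,U,D,X)$ as local coordinates. By invariance, the density of $d\xi$ at $X=0$ is a constant. Since $\Psi$ preserves $F$, we may hold $F$ fixed. Let $h,\nu,V,E,X$ be variations of the other coordinates, with $V$ traceless. In the basis $Q$,
$$\dot Y=\begin{bmatrix}V&UX^T\\XU&0\end{bmatrix},\qquad \dot S=\begin{bmatrix}0&-X^TD\\-DX&E\end{bmatrix}.$$
The variable $E$ occurs only in the 2,2 block of $\dot B_0$. After that block is removed, $\nu$ occurs only in the trace of the 1,1 block. These two variables therefore contribute a constant factor. The traceless part of the 1,1 block is $-Kh$, and the 2,1 block is $DX-\mathcal Bh$. Identifying $V$ with its coordinate vector, we also have
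$$-\dot c=Hh+K^TV+2\sum_{i,l}u_lX_{il}\,g_{il}.$$
Eliminating $X$ produces the factor $(\det D)^t$ and, by (2.2), replaces $H$ with $W$. This proves the first formula. The second follows by splitting $\Re^m$ into the null space of $K$ and its orthogonal complement. For $\Psi^+$, the matrix $H$ is replaced by $H+2I$.

2. By (2.1), equations (4.2) hold for some $Y,S\succeq0$ with $YS=0$ and $\operatorname{tr}Y=1$. Such a pair consists of the positive and negative parts of $Y-S$. If $Y-S$ is singular, then $(F,x,\omega,Y,S)$ lies in one of finitely many manifolds of dimension less than $M$. Their images under the $C^1$ map (4.2) are null sets. The critical values of $\Psi$ also form a null set, by Sard's theorem in equal dimensions.

3. On $\mathcal G_t$, the value $\Psi(\xi)$ determines $x$, and hence $\omega$ and $S$. It then determines $U$, because $K$ is onto. Now let $Z=\Psi^+(\xi)$. The function $y\mapsto Y\bullet A^Z(y)+\|y\|^2$ is strictly convex on $\mathbb B$ and has zero gradient at $x$. It is at most $\phi^Z(y)+\|y\|^2$, with equality at $x$. So $x$ is the unique minimizer of the latter function, and we conclude as before. □

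For a Borel set $\mathcal E\subset\mathcal G_t$, let $\Pr(\mathcal E)$ be the probability that $Z\in\Psi(\mathcal E)$. The area formula [9] gives

$$\Pr(\mathcal E)=\int_{\mathcal E}J(\xi)\,p(\Psi(\xi))\,d\xi , \tag{4.4}$$

a formula of Kac–Rice type [3]. Disjoint subsets of $\mathcal G_t$ correspond to disjoint events.

## 5. Growth and the Dual Matrix.

Let $\alpha=N^{-C_0}$, where the absolute constant $C_0$ is fixed by the next theorem. Call $\xi\in\mathcal G_t$ *standard* if, with $Z=\Psi(\xi)$,

$$\|Z\|\le1/\alpha,\qquad U\succeq\alpha I,\qquad \phi^Z(y)\ge\phi^Z(x)+\alpha\|y-x\|^2\ \text{ for all }y\in\mathbb B. \tag{5.1}$$

By (2.4), a standard point has $T^TWT\succeq2\alpha I$. In particular, $\mu\ge\alpha$ and $J\le J^+$ there. The growth estimate below is a continuous version of the isolation argument of discrete optimization; see [6].

THEOREM 3. *If $C_0$ is large enough, then the following holds outside an event of probability at most $\delta/3$. The function $\phi^Z$ has a unique minimizer $x$ over $\mathbb B$, and either $\|x\|=1$ or $Z=\Psi(\xi)$ for a standard point $\xi$.*

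*Proof.* The bound on $\|Z\|$ follows from Markov's inequality.

Fix all coordinates of $Z$ except $c_k$, and let $v(c_k)=\min_{\mathbb B}\phi^Z$. This function is concave and 1-Lipschitz, so $-v''$ is a measure of mass at most 2. Let $a>0$. By the Hardy–Littlewood maximal inequality, for all $c_k$ outside a set of length at most $6/a$, this measure gives mass at most $2as$ to every interval $[c_k-s,c_k+s]$. At such a point $v$ is differentiable, and $v'(c_k)=x_k$ for every minimizer $x$. Thus, for all $y\in\mathbb B$ and all real $s$,

$$\phi^Z(y)+sy_k\ \ge\ v(c_k+s)\ \ge\ \phi^Z(x)+sx_k-as^2 .$$

Optimizing over $s$ gives $\phi^Z(y)-\phi^Z(x)\ge(y_k-x_k)^2/4a$. The density of $c_k$ is at most $\sqrt n/\sigma$. We take $a=\Pi$ and average over $k$. It follows that, outside an event of probability $\delta/6$, the first and third conditions of (5.1) hold with some $\alpha_0=1/\Pi$ in place of $\alpha$. By Theorem 2, an interior minimizer then comes, almost surely, from a point of some $\mathcal G_t$.

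Let $\mathcal E\subset\mathcal G_t$ be the set where those two conditions hold and $\lambda_{\min}(U)\le\epsilon$. For $0\le a\le\alpha_0/8m$, move each point of $\mathcal E$ by replacing $U$ with $(1-a)U+aI/t$. Under $\Psi$ this changes only $c$, say to $c'$. With $P=Q_1Q_1^T$, and for $x+h\in\mathbb B$,

$$(c'-c)^Th=-\frac at\,P\bullet[A^Z_x(x)h]\ \ge\ -a\{\phi^Z(x+h)-\phi^Z(x)+\tfrac12\|h\|^2\}.$$

The inequality holds because $t^{-1}P\bullet A^Z\le\phi^Z$, with equality at $x$. The new objective therefore grows at least like $\{(1-a)\alpha_0-a/2\}\|h\|^2$, so the new point lies in $\mathcal G_t$.

The matrix $W$ is linear in $U$, and its value at $I/t$ is at least $-I$. By (2.4), the new reduced Hessian is at least $(1-1/4m)\,T^TWT$. Hence $J$ is multiplied by at least $3/4$. The move multiplies $d\xi$ by $(1-a)^{\rho_t}\ge7/8$. By (4.1), it multiplies $p$ by at least $1/2$, provided that $a\le a_0$ for a suitable $a_0=1/\Pi$. So the moved set has probability at least $\Pr(\mathcal E)/4$.

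On the moved set, $\lambda_{\min}(U)\in(a/t,\ a/t+\epsilon]$. The sets obtained from $a=0,t\epsilon,2t\epsilon,\dots$ are therefore disjoint, and $\Pr(\mathcal E)\le4t\epsilon/a_0$. Sum over $t$ and take $\epsilon=1/\Pi$. □

## 6. The Rank Condition.

When a gap $\gamma_i$ is small, the vectors $g_{il}$ act like additional constraint gradients. For $0\le j\le n-t$, let $K_j$ be the matrix obtained by appending to $K$ the rows $\sqrt2\,g_{il}^T$ with $i\le j$ and $l\le t$. It has $\rho_t+jt$ rows and $m$ columns. Let $k_j(\eta)$ be the number of its $\min\{\rho_t+jt,m\}$ singular values that are less than $\eta$. By the singular value decomposition, there is a subspace $\mathcal V$ with

$$\dim\mathcal V=(d-jt)_++k_j(\eta),\qquad \|K_jh\|\ge\eta\operatorname{dist}(h,\mathcal V)\ \text{ for all }h. \tag{6.1}$$

The next theorem is the central estimate. In it, $\ell$ counts the directions in which the minimizer can move, and $q$ measures the codimension of a degeneracy.

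THEOREM 4. *There is an absolute constant $C_1$ with the following property. Fix $t$, integers $0\le j_0,j\le n-t$ and $k\ge0$, and a number $0<\eta\le1$. Put*

$$r=\eta^2N^{-C_1},\qquad \ell=(d-j_0t)_++k .$$

*Let $\mathcal E$ be the set of standard points of $\mathcal M_t$ with $\gamma_{j_0}\le r$ and $k_{j_0}(\eta)\le k$. For $\epsilon>0$, define $\mathcal F\subset\mathcal E$ and $q$ in either of two ways:*

(a) *$\mathcal F$ is the subset where $k_j(\epsilon)\ge k'$, for an integer $k'\ge1$, and $q=k'(k'+|d-jt|)$;*

(b) *$j\ge1$, $\mathcal F$ is the subset where $\gamma_j\le\epsilon$, and $q=j(j+1)/2+(jt-d)_+$.*

*Then*

$$\Pr(\mathcal F)\le\Pi^{\ell+1}\,(\Pi\epsilon/r^2)^q. \tag{6.2}$$

*Proof.* Partition $\Re^M$ into boxes with side $r$ in the coordinates of $c$ and side $r^2$ in all other coordinates. Let $\mathcal Q$ be a box containing $Z_0=\Psi(\xi_0)$ for some $\xi_0\in\mathcal E$. If $C_1$ is large, then (4.1) shows that $p$ varies by a factor of at most 2 on $\mathcal Q$.

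We first locate the minimizers that belong to this box. Let $x_0$ be the minimizer for $Z_0$, and let $x_0+h$ minimize $\phi^Z$ over $\mathbb B$ for some $Z\in\mathcal Q$. On $\mathbb B$, the difference $\phi^Z-\phi^{Z_0}$ is within $\Pi r^2$ of a linear function whose gradient has norm at most $\sqrt m\,r$. Thus

$$\alpha\|h\|^2\le\phi^{Z_0}(x_0+h)-\phi^{Z_0}(x_0)\le\sqrt m\,r\|h\|+\Pi r^2 .$$

So $\|h\|\le\Pi r$, and the middle expression is at most $\Pi r^2$.

In this paragraph $Y,S,U,K_{j_0}$ and the bases are those of $\xi_0$. The matrix

$$S'=\phi^{Z_0}(x_0+h)I-A^{Z_0}(x_0+h)$$

is positive semidefinite and differs from $S-[A^{Z_0}_x(x_0)h]$ by at most $\Pi r^2$. The latter matrix is orthogonal to $Y$, so $Y\bullet S'\le\Pi r^2$. Since $U\succeq\alpha I$, the leading $t\times t$ block of $S'$ has norm at most $\Pi r^2$. The next $j_0$ diagonal entries are at most $\Pi r$, because $\gamma_{j_0}\le r$. By semidefiniteness, the entries that couple these indices to the leading block are at most $\Pi r^{3/2}$ in modulus. Therefore

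$$\|K_{j_0}h\|\le\Pi r^{3/2}.$$

The exponent of this $\Pi$ does not depend on $C_1$. If $C_1$ is large, then (6.1) places $h$ within $r/M$ of a subspace of dimension at most $\ell$ that depends only on $\xi_0$. All the minimizers belonging to $\mathcal Q$ thus lie in a set $\mathcal X$ that is a union of at most $\Pi^\ell$ balls of radius $2r/M$.

Let $\mathcal Q'$ be $\mathcal Q$ dilated about its center by the factor $1+2/M$, and put

$$\mathcal R=\{\xi\in\mathcal M_t:\ x\in\mathcal X,\ \Psi(\xi)\in\mathcal Q'\}.$$

The points of $\mathcal R$ need not correspond to minimizers. The set $\Psi^+(\mathcal R)$ is covered by $\Pi^\ell$ translates of $\mathcal Q$ dilated by $1+10/M$. By part 3 of Theorem 2 and the area formula,

$$\int_{\mathcal R}J^+\,d\xi\le\Pi^\ell\exp(10)\operatorname{vol}\mathcal Q. \tag{6.3}$$

Let $\mathcal F_{\mathcal Q}=\mathcal F\cap\Psi^{-1}(\mathcal Q)$. We shall prove that

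$$\int_{\mathcal F_{\mathcal Q}}J^+\,d\xi\le(\Pi\epsilon/r^2)^q\int_{\mathcal R}J^+\,d\xi. \tag{6.4}$$

Since $J\le J^+$ on $\mathcal F$, the bound (6.2) then follows from (4.4), (6.3) and summation over the boxes.

For fixed $(x,\omega,Y,S)$, the entries of $K_j$ are, up to additive constants, some of the coordinates of $F$ in an orthonormal basis. By (4.2), we can choose $s=r^2/\Pi$ so that a point of $\mathcal F_{\mathcal Q}$ remains in $\mathcal R$ when each of these coordinates changes by at most $s$, or when $D$ increases by at most $sI$. We may assume that $2m\epsilon\le s$, since (6.4) is otherwise trivial.

*Case* (a). Let $w=\min\{\rho_t+jt,m\}-k'$. If $w<0$, then $\mathcal F$ is empty. Otherwise the singular value of $K_j$ with index $w+1$ is less than $\epsilon$. We may ignore the null set where $K_j$ does not have full rank.

Choose a $w\times w$ submatrix whose determinant has the largest modulus. Its Schur complement in $K_j$ has exactly $q$ entries, and each has modulus at most $m\epsilon$. This is the maximal volume principle of [12], and its proof is short. By Cramer's rule, the reciprocal of a nonzero entry is an entry of largest modulus in the inverse of the corresponding bordered submatrix of order $w+1$. That inverse has norm at least $1/\epsilon$.

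The submatrix is specified by the rows and columns that it omits. There are at most $2q$ of these, so there are at most $\Pi^q$ choices. Fix one choice, and fix all coordinates of $\xi$ except the $q$ entries in the omitted rows and columns. These entries are then confined to a cube of side $2m\epsilon$. If this cube meets $\mathcal F_{\mathcal Q}$, the concentric cube of side $s$ lies in $\mathcal R$.

Because $W+2I\succ0$, the bordered determinant that defines $J^+$ is nonnegative. An entry of $K$ occurs twice in it, and $g_{il}$ occurs only through a term of rank one. So $J^+$ is a nonnegative polynomial of degree at most two in each of the $q$ entries. A nonnegative quadratic in one variable is a sum of squares of affine functions, and hence its maximum on an interval is at most four times its mean. It follows that the maximum of $J^+$ on the larger cube is at most $4^q$ times its mean. The integral over the smaller cube is therefore at most $(8m\epsilon/s)^q$ times the integral over the larger. Integrating over the other coordinates and summing over the choices gives (6.4).

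*Case* (b). Use the eigenvalues and eigenvectors of $D$ as coordinates. Lebesgue measure in $D$ then has density proportional to $\prod_{i<i'}(\gamma_{i'}-\gamma_i)$. Put $a=s/\epsilon\ge1$. Multiply the spacings $\gamma_i-\gamma_{i-1}$ with $i\le j$ by $a$, and keep the other spacings and all other coordinates fixed. This map is one-to-one and takes $\mathcal F_{\mathcal Q}$ into $\mathcal R$. It multiplies $\gamma_1,\dots,\gamma_j$ by $a$, and it decreases no gap and no difference of gaps. So it multiplies $d\xi$ by at least $a^{j+j(j-1)/2}$.

The matrix $T^T(W+2I)T$ has order $d$, and $H+2I\succ0$. By (2.2) and the Cauchy–Binet formula,

$$J^+=\sum_{|\mathcal I|\le d}b_{\mathcal I}\prod_{(i,l)\notin\mathcal I}\gamma_i ,$$

where $\mathcal I$ ranges over sets of pairs $(i,l)$, and the coefficients $b_{\mathcal I}\ge0$ do not depend on the gaps. Each product has degree at least $(jt-d)_+$ in $\gamma_1,\dots,\gamma_j$. The map therefore multiplies $J^+d\xi$ by at least $a^q$, which gives (6.4). □

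We now apply Theorem 4 at a decreasing sequence of scales. Each application replaces the bound on the number of small singular values by its square root. We can stop as soon as that bound is comparable to $\Delta$.

THEOREM 5. *There is a number $\eta=N^{-O(\kappa^2)}$ for which the following holds outside an event of probability at most $\delta/3$. If $Z=\Psi(\xi)$ with $\xi$ standard, then for some $j$*

$$K_j\text{ is onto},\qquad k_j(\eta)=0,\qquad \gamma_i\ge\eta\ \text{ for all }i>j. \tag{6.5}$$

*Proof.* Let $\nu=\lceil\log_2\kappa\rceil\le m$, and define

$$\eta_0=1,\qquad r_a=\eta_a^2N^{-C_1},\qquad \eta_{a+1}=r_a^2N^{-C_2}.$$

Choose the absolute constant $C_2$ so that the right-hand side of (6.2), with $r=r_a$ and $\epsilon=\eta_{a+1}$, is at most $\delta/(9mn^3)$ whenever $q\ge\max\{1,\ell/3\}$. We shall discard at most $3mn^3$ events of this kind.

Let $j_a$ be the number of gaps $\gamma_i$, $i\ge1$, that are at most $r_a$. Then $j_{a+1}\le j_a$. Put $w_0=m$ and $w_{a+1}=\lfloor\sqrt{w_a}\rfloor$. We claim that, outside the discarded events,

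$$k_{j_a}(\eta_a)\le w_a,\qquad a=0,\dots,\nu. \tag{6.6}$$

This is trivial for $a=0$. To pass from $a$ to $a+1$, fix the values of $t$, $j_a$ and $j_{a+1}$. Apply case (a) of Theorem 4 with the indices $j_a,j_{a+1}$ in place of $j_0,j$, and with $k=w_a$ and $k'=w_{a+1}+1$. Then

$$q\ge k'^2+|d-j_{a+1}t|\ge w_a+(d-j_at)_+=\ell ,$$

so the event that (6.6) first fails at $a+1$ may be discarded.

We have $w_\nu\le m^{1/\kappa}\le\Delta+2$. Fix $t$ and $j_\nu$. By (6.6), Theorem 4 now applies at the scale $r_\nu$ with

$$\ell=(d-j_\nu t)_++\Delta+2 .$$

Let $\tau$ be the largest integer with $\tau\le n$ and $\rho_\tau\le m$. Since $K$ is onto, $t\le\tau$. Put $j=\min\{j_\nu,\tau-t\}$. We use the identity

$$\rho_{t+j}-m=jt-d+j(j+1)/2 . \tag{6.7}$$

It gives $d-jt\ge m-\rho_\tau\ge\Delta$, so $K_j$ has at most $m$ rows. Also $d-jt\ge(d-j_\nu t)_+$. Case (a) with $k'=1$ therefore has $q=1+d-jt\ge\ell/2$. Discarding this event, we obtain the first two conditions of (6.5) with $\eta=\eta_{\nu+1}$.

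If $j=j_\nu$, the third condition holds because $r_\nu\ge\eta$. Otherwise $t+j+1=\tau+1\le n$, and we apply case (b) to $\gamma_{j+1}$. By (6.7), with $j+1$ in place of $j$,

$$q=\rho_{\tau+1}-m+(d-(j+1)t)_+\ \ge\ \max\{1,\Delta\}+(d-j_\nu t)_+\ \ge\ \ell/3 .$$

Discarding this event gives $\gamma_{j+1}>\eta$.

Finally, $\eta_{a+1}=\eta_a^4N^{-2C_1-C_2}$ and $4^\nu\le4\kappa^2$. Hence $\eta=N^{-O(\kappa^2)}$. □

## 7. The Gap and the Main Theorem.

Theorem 5 still allows the first $j$ gaps to be small. We shall open them by replacing $D$ with $D+aI$. This lowers both $\phi^Z$ and $W$, so we must show that $x$ remains the global minimizer. That is the reason for controlling $K_j$ and not only $K$.

THEOREM 6. *Let $t<n$ and $0<\eta\le1$. Let $\mathcal E$ be the set of standard points of $\mathcal M_t$ that satisfy (6.5) for some $j$ and have $\gamma_1\le\epsilon$. Then $\Pr(\mathcal E)\le(N/\eta)^{O(1)}\epsilon$.*

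*Proof.* In this proof $\Pi$ denotes an absolute power of $N/\eta$. Let $\xi\in\mathcal E$ and $Z=\Psi(\xi)$. Let $W_b$ be the matrix (2.2) with each $\gamma_i$ replaced by $\gamma_i+b$. We first show that, for a suitable $b=1/\Pi$,

$$T^TW_bT\succeq\alpha I. \tag{7.1}$$

Let $h$ be a unit vector with $Kh=0$. If $h^T(W_b-H)h\ge2$, then $h^TW_bh\ge1$. Suppose instead that $h^T(W_b-H)h<2$, and put $\vartheta_i=\sqrt{\gamma_i/(\gamma_i+b)}$. By (6.5), there is a vector $h'$ with $Kh'=0$ and $g_{il}^Th'=\vartheta_i\,g_{il}^Th$ for all $i\le j$ and all $l$, such that

$$\eta^2\|h'-h\|^2\le2\sum_{i\le j,\ l}(1-\vartheta_i)^2(g_{il}^Th)^2\le2b\sum_{i,l}\frac{(g_{il}^Th)^2}{\gamma_i+b}\le\frac{2b}\alpha .$$

The terms with $i\le j$ in $h'^TWh'$ equal those in $h^TW_bh$. The remaining parts of $W$ and $W_b$ have norm at most $\Pi$ and differ by at most $\Pi b$, since their gaps are at least $\eta$. By (2.4), $h^TW_bh\ge2\alpha-\Pi\sqrt b$. This proves (7.1). We now fix $b$ and absorb $1/b$ into $\Pi$.

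Move $\xi$ by replacing $D$ with $D+aI$, where $0\le a\le b$. The matrix function becomes $A^Z-aQ_2Q_2^T$, and its largest eigenvalue at $x$ is still $\lambda=\phi^Z(x)$. Suppose that its largest eigenvalue at $x+h\in\mathbb B$ is at most $\lambda$. Then (5.1) gives $\|h\|^2\le a/\alpha$. Put

$$V=Q_1+Q_2(D+bI)^{-1}\mathcal Bh .$$

We expand the inequality $V^T\{A^Z(x+h)-aQ_2Q_2^T-\lambda I\}V\preceq0$ and use $D+aI\preceq D+bI$. The result is

$$\mathcal Ah+\tfrac12Q_1^T[A_{xx}(x)hh]Q_1+(\mathcal Bh)^T(D+bI)^{-1}\mathcal Bh\ \preceq\ \Pi\|h\|^3I. \tag{7.2}$$

In particular, $\mathcal Ah\preceq\Pi\|h\|^2I$. Since $U\bullet\mathcal Ah=0$ and $U\succeq\alpha I$, it follows that $\|\mathcal Ah\|\le\Pi\|h\|^2$. The rows of $K$ are among those of $K_j$, so its singular values are at least $\eta$. Hence $h$ is within $\Pi\|h\|^2$ of the null space of $K$, and (7.1) gives

$$h^TW_bh\ge\alpha\|h\|^2-\Pi\|h\|^3 .$$

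On the other hand, the inner product of (7.2) with $U$ gives $h^TW_bh\le\Pi\|h\|^3$. If $a\le a_0$ for a suitable $a_0=1/\Pi$, these inequalities force $h=0$. So the moved point lies in $\mathcal G_t$.

To compare Jacobians, consider

$$f(\pi)=\Big\{\prod_{i,l}\pi_{il}\Big\}\det T^T\Big\{H+\sum_{i,l}\frac{2u_l}{\pi_{il}}g_{il}g_{il}^T\Big\}T .$$

This function is affine in each $\pi_{il}$. By (7.1), it is positive when $\gamma_i\le\pi_{il}\le\gamma_i+b$ for all $i,l$. Raising one variable from $\gamma_i$ to $\gamma_i+a$ therefore multiplies $f$ by at least $1-a/b$. So the move multiplies $J$ by at least $(1-a/b)^{n^2}$.

Decrease $a_0$ so that this factor, and the factor by which $p$ changes, are both at least $1/2$. The move preserves $d\xi$, so the moved set has probability at least $\Pr(\mathcal E)/4$. On it, $\gamma_1\in(a,a+\epsilon]$. The sets obtained from $a=0,\epsilon,2\epsilon,\dots$ are therefore disjoint, and $\Pr(\mathcal E)\le4\epsilon/a_0$. □

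The main theorem follows by combining these estimates.

THEOREM 7. *There is an absolute constant $C_*$ with the following property. Let $A$ be 1-bounded on the ball $\|x\|\le2$, and let $0<\sigma\le1$ and $0<\delta\le\frac12$. Define $A^Z$, $N$, $\Delta$ and $\kappa$ by (1.3)–(1.4), and put*

$$\epsilon=N^{-C_*\kappa^2}.$$

*With probability at least $1-\delta$, the function $\phi^Z$ has a unique minimizer $x^*$ over $\mathbb B$, and, if $\|x^*\|<1$, the following statements hold.*

1. *At $x^*$, the numbers $\beta$, $\mu$, $\gamma$ and $\lambda_{\min}(U)$ are all at least $\epsilon$.*
2. *For every $\widehat x$ with $\|\widehat x-x^*\|\le\epsilon$, Iteration 1, applied to $A^Z$ with $\theta=\sqrt\epsilon$, selects the multiplicity at $x^*$, is well defined, and gives*
$$\|\overline x-x^*\|\le\frac1{2\epsilon}\|\widehat x-x^*\|^2 .$$
*After $k$ steps the error is at most $2\epsilon\,2^{-2^k}$.*

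*In particular, if $\Delta\ge m^{1/4}$, then $\epsilon\ge\{\sigma\delta/(mn)\}^{16C_*}$.*

*Proof.* Discard the events of Theorems 3 and 5. By Theorem 6, summed over $t$, we may discard a further event of probability at most $\delta/3$ and conclude that $\gamma\ge N^{-O(\kappa^2)}$ at an interior minimizer. By (6.5), $\beta\ge\eta/\sqrt n$. Since the point is standard, $\mu\ge\alpha$, $U\succeq\alpha I$, and $A^Z$ is $L$-bounded on the unit ball about $x^*$ with $L=N^{O(1)}$.

The constant $C$ of Theorem 1 is therefore at most $N^{O(\kappa^2)}$. For large $C_*$, statement 1 holds, and

$$C\le\frac1{2\epsilon},\qquad 2L\epsilon\le\sqrt\epsilon\le\frac\gamma2 .$$

Statement 2 now follows from Theorem 1 and induction. □

## 8. Concluding Remarks.

Theorem 7 applies near any strict local minimizer of (1.1), however degenerate. After $x$ is translated and scaled, and $A$ is scaled, the function $A$ is 1-bounded and $\phi$ exceeds $\phi(0)$ by some $\zeta>0$ on the unit sphere. The expected value of $\max_{\mathbb B}|\phi^Z-\phi|$ is at most $2\sigma n\sqrt m$. So the perturbed minimizer is interior except with probability $4\sigma n\sqrt m/\zeta$. The conclusion concerns the perturbed problem, and it gives no method for reaching the neighborhood of its minimizer.

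We have not obtained a polynomial bound for all $m$. When $m+1$ is very close to a triangular number, as in the special case of [18, Section 4], Theorem 7 gives only $\epsilon=N^{-O(\log^2m)}$. We do not know whether this loss is necessary.

If the problem may be reformulated before it is perturbed, the loss can be avoided. The function $\frac13\{A(x)+\frac12\|y\|^2I\}$ is 1-bounded and has the same minimizers as $A$, with $y=0$. Consecutive triangular numbers near $m$ differ by about $\sqrt{2m}$. So $O(m^{1/4})$ additional variables $y$ suffice to bound $\kappa$ by an absolute constant.

We have made no attempt to optimize $C_*$. The proof uses the fact that all the matrices $B_k$ are dense, and it does not cover perturbations that preserve a block or sparsity pattern.

## Appendix.

We show that the polynomial bound cannot hold at all local minimizers, even for $n=1$, where $\kappa=1$. Let $m\ge6$, let $a_i=2^{-i}$ for $1\le i\le m-1$, and put $b=\sum a_i^2<\frac13$. Let $\psi$ be a smooth function with compact support that equals $\frac12(s\mp1)^2$ when $|s\mp1|\le\frac12$. Define

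$$f(y)=\tfrac13y_0^3-y_0\sum_{i\ge1} a_iy_i+\sum_{i\ge1}\psi(y_i),\qquad A(x)=\frac{f(Rx)}{C_3R^3},\qquad R=2\sqrt m .$$

For a large absolute constant $C_3$, the function $A$ is 1-bounded on $\|x\|\le2$. Up to scaling and an additive constant, the perturbed objective is $f(y)+z^Ty$, where $z=C_3R^2c$. If $\sigma=1/(80C_3m^{3/2})$, then $\|z\|\le\frac1{10}$ with probability at least $\frac12$. Assume that this holds.

Fix signs $s_i=\pm1$. In the region where $|y_i-s_i|<\frac12$ for all $i\ge1$, the stationary points satisfy

$$y_i=s_i+a_iy_0-z_i,\qquad \Big(y_0-\frac b2\Big)^2=w,\qquad w=\sum a_is_i+\Big\{\frac{b^2}4-\sum a_iz_i-z_0\Big\}.$$

The expression in braces has modulus less than $\frac14$. The sums $\sum a_is_i$ run through the odd multiples of $2^{1-m}$ in $(-1,1)$. So the signs can be chosen to give $0<w\le2^{2-m}$.

Both solutions $y_0=b/2\pm\sqrt w$ then lie in the region and have $\|y\|<R$. At these points, the Schur complement of the identity block in the Hessian is $2y_0-b=\pm2\sqrt w$. One point is therefore a nondegenerate local minimizer, and the other is a saddle point. In the variable $x$, they are less than $2^{-m/2}$ apart. At the saddle point, the quadratic program in Iteration 1 is unbounded. The radius of convergence at this local minimizer is thus less than $2^{-m/2}$.
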